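# Symmetry Makes an Experimenter Bayesian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Piermont and Teper prove that an expected utility maximizer facing a bandit problem satisfies a symmetry axiom exactly when her beliefs come from a unique strongly exchangeable process. We remove the hypothesis of expected utility. Our decision maker ranks plans that contain no lotteries. Her ranking of bets is monotone, symmetric, and dynamically consistent after the first observation. These conditions imply that, once some action has produced two different outcomes, her ranking of events obeys the sure-thing principle and almost agrees with a strongly exchangeable process. No continuity or Archimedean axiom is used. Further conditions make the agreement exact and unique from the start. In particular, one coin of unknown bias, arbitrarily related to the other actions, can replace all objective lotteries in the axiomatization of Bayesian experimentation.

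*Key words:* bandit problems; strong exchangeability; dynamic consistency; qualitative probability.

## 1 Introduction

An experimenter is *Bayesian* if she holds a prior over the outcome distributions of her actions, updates it by Bayes' rule, and maximizes expected utility. This description makes two claims: that she reasons with probabilities, and that she regards repeated uses of an action as interchangeable.

Piermont and Teper (2016), henceforth PT, axiomatize the two claims separately. Their Theorem 2 obtains a *subjective expected experimentation* (SEE) representation from axioms on objective lotteries. Their Theorem 7 assumes that representation and shows that symmetry is equivalent to consistency with a unique strongly exchangeable process. We ask how much of the first claim already follows from the second.

Our decision maker (DM) ranks bets on the outcomes of finitely many actions. We impose four ordinal axioms: weak order, monotonicity, symmetry, and dynamic consistency after the first observation. We assume neither independence nor the sure-thing principle.

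Call a history *mixed* if some action has produced two different outcomes along it. Theorem 1 shows that, after every non-null mixed history, the DM's ranking of events obeys the sure-thing principle, and some strongly exchangeable process $\zeta$ satisfies
$$E\text{ is judged at least as likely as }F\quad\Longrightarrow\quad \zeta(E)\geq\zeta(F).$$
The four axioms are the only hypotheses. For general rankings, this conclusion can fail even when the sure-thing principle is assumed (Kraft, Pratt and Seidenberg, 1959). Under our axioms it can fail at unmixed histories.

The other results give exact representations. Theorem 2 adds Savage's small-event axiom. The process is then exact and unique at non-null mixed histories, and also ex ante if there are finitely many actions and no null histories. Theorem 3 allows arbitrary actions, prizes and null histories. It derives expected utility and a unique strongly exchangeable process when there is one repeatable trial that the DM expects to see both succeed and fail. An objective coin is such a trial, so PT's Theorem 7 is a special case. Theorem 4 adds axioms on time and obtains the full SEE representation without lotteries.

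The main difficulty lies in Theorem 1. If no suitable probability exists, then finitely many of the DM's comparisons add up to a sure loss. To derive a preference cycle, we must fit all these comparisons inside one bet. We make room by taking an action a prime number of additional times. Where its results vary, symmetry cuts the event into many equally likely pieces, which serve as a currency. A constant run cannot be cut in this way. After a mixed history, however, it has many disjoint copies, obtained by moving the one discordant observation. Together, the currency and the copies let us carry out the comparisons one at a time.

Section 2 gives the framework and Section 3 the basic axioms. Sections 4 and 5 state the results. Section 6 discusses earlier work and the role of the hypotheses. The appendices contain the proofs.

## 2 Technical Framework

Let $X$ be a finite set of outcomes, which are also consumption goods. Let $\mathcal A$ be any set of actions. Action $a$ has a non-empty set $S_a\subseteq X$ of possible outcomes. For each $x\in X$, we fix a safe action whose only outcome is $x$.

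A *plan* names a first action and a continuation plan for each of its outcomes. These are PT's plans of action with the lotteries removed. A stream $z\in X^{\mathbb N}$ is identified with the plan that delivers it through safe actions. The primitive is a relation $\succcurlyeq$ on plans.

### 2.1 Histories and Bets

Let $\Omega=\prod_{a\in\mathcal A}S_a^{\mathbb N}$, where the coordinate $\omega_{a,k}$ is the outcome of the $k$th use of $a$. An *event* is a subset of $\Omega$ that depends on finitely many coordinates. A *cylinder* specifies the values of finitely many coordinates. A *history* $h$ is a finite sequence of action–outcome pairs, and determines a cylinder $[h]$. Let $\Pi$ be the group of maps of $\Omega$ that permute finitely many coordinates, keeping each coordinate within its own action.

Fix a set of *prizes* $Z\subseteq X^{\mathbb N}$. A *bet* is a map $f:\Omega\to Z$ that depends on finitely many coordinates. We write $fGk$ for the bet equal to $f$ on the event $G$ and to $k$ elsewhere.

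A *schedule* $s$ is a finite sequence of actions. It *covers* $f$ if it reveals every coordinate on which $f$ depends. In that case, $\langle s,f\rangle$ is the plan that carries out $s$ and then delivers the stream selected by $f$. This notation always presumes that $s$ covers $f$.

### 2.2 Strongly Exchangeable Processes

A *probability* is a finitely additive probability on the events. A measure is *divisible* if its domain has finite partitions into events of arbitrarily small measure.

For $\theta\in\Theta=\prod_a\Delta(S_a)$, let $P_\theta$ make all coordinates independent, with $\omega_{a,k}$ distributed as $\theta_a$.

**Definition.** A probability $\zeta$ is a **strongly exchangeable process** if $\zeta=\int P_\theta\,d\psi(\theta)$ for some countably additive prior $\psi$ on the product $\sigma$-algebra of $\Theta$.

PT index coordinates by calendar date rather than by number of uses. Both conventions give the history $(a_t,x_t)_{t\le n}$ the probability $\int\prod_t\theta_{a_t}(x_t)\,d\psi$.

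**Fact 1.** *A probability is strongly exchangeable if and only if it is $\Pi$-invariant. Its prior is unique.*

For finite $\mathcal A$, this is de Finetti's (1938) theorem on partial exchangeability, applied to the Kolmogorov extension of the probability; see also PT's Theorem 5. For general $\mathcal A$, uniqueness makes the priors for finite sets of actions consistent, and Kolmogorov's theorem joins them.

## 3 Ordinal Experimentation

The basic axioms compare only plans that share a schedule.

**A1. (WO).** *For each $s$, the relation $\succcurlyeq$ is complete and transitive on the plans $\langle s,f\rangle$. Some prize is strictly preferred to another.*

**A2. (MON).** *If $f(\omega)\succcurlyeq g(\omega)$ for all $\omega$, then $\langle s,f\rangle\succcurlyeq\langle s,g\rangle$.*

The next axiom says that the ranking of continuations after the first outcome does not depend on what would have followed the other outcomes.

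**A3. (DC).** *If $s$ begins with $a$ and $C=\{\omega_{a,1}=x\}$, then*
$$\langle s,fCk\rangle\succcurlyeq\langle s,gCk\rangle\iff\langle s,fCk'\rangle\succcurlyeq\langle s,gCk'\rangle.$$

The sure-thing principle would require this for every event $C$. DC requires it only for a single outcome of the first action. It is a special case of the property CSQ, which PT derive from their lottery axioms.

**A4. (Sym).** *For all schedules $s,s'$ and all $\pi\in\Pi$,*
$$\langle s,f\rangle\succcurlyeq\langle s,g\rangle\iff\langle s',f\circ\pi\rangle\succcurlyeq\langle s',g\rangle.$$

Sym is the ordinal counterpart of PT's symmetry axiom, and it has two parts. Taking $\pi$ to be the identity, the ranking of bets does not depend on the schedule that collects the data. We may therefore write $f\succcurlyeq g$. Taking $g=f$ then gives $f\circ\pi\sim f$: it does not matter which uses of an action are bet on.

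For a history $h$, let $f^h$ be the bet $f$ applied to the uses of each action that come after $h$. Define
$$f\succcurlyeq_h g\iff f^h[h]k\succcurlyeq g^h[h]k.$$
By Lemma 1 in Appendix A, the choice of $k$ is irrelevant. The history $h$ is *null* if all bets are indifferent under $\succcurlyeq_h$.

## 4 Strong Exchangeability

In Sections 4.1 and 4.2 there are two prizes. We identify a bet with the event on which it pays the better one. A probability $\zeta$ *almost agrees* with a ranking if $E\succcurlyeq F$ implies $\zeta(E)\ge\zeta(F)$. It *represents* the ranking if the converse also holds.

### 4.1 Beliefs without Continuity

**Definition.** A history is **mixed** if it contains pairs $(a,x)$ and $(a,y)$ with $x\neq y$.

**Theorem 1** (One Change of Outcome Suffices). *Let $\succcurlyeq$ satisfy WO, MON, DC and Sym, and let $h$ be a non-null mixed history. Then:*

*(i) Whenever $G$ is disjoint from $E\cup F$, we have $E\succcurlyeq_hF$ if and only if $E\cup G\succcurlyeq_hF\cup G$.*

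*(ii) Some strongly exchangeable process $\zeta_h$ almost agrees with $\succcurlyeq_h$.*

*Proof.* In Appendix B. ∎

Subsequent learning follows Bayes' rule. Indeed, if $\zeta_h([h'])>0$, the definition of conditional preference shows that the Bayesian update of $\zeta_h$ on $h'$ almost agrees with $\succcurlyeq_{hh'}$.

### 4.2 Exact Beliefs

To obtain a representation, we use Savage's (1954) small-event axiom.

**A5. (FINE).** *If $E\succ F$, there is a finite partition of $\Omega$ into events such that $E\setminus C\succ F\cup C$ for each member $C$.*

**Theorem 2** (Exact and Unique Beliefs). *Let $\succcurlyeq$ satisfy WO, MON, DC, Sym and FINE.*

*(i) For every non-null mixed history $h$, a unique probability represents $\succcurlyeq_h$. It is divisible and strongly exchangeable.*

*(ii) If $\mathcal A$ is finite and no history is null, the same holds for the ex-ante ranking.*

*Conversely, the five axioms hold if a divisible strongly exchangeable process represents the ranking of bets on every schedule.*

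*Proof.* In Appendix B. ∎

### 4.3 A Coin of Unknown Bias

Now let $Z$ be arbitrary. *Trials* of a cylinder $N$ are images $N_1,\dots,N_n$ of $N$ under elements of $\Pi$, chosen so that they specify pairwise disjoint sets of coordinates. Trial $j$ *succeeds* on $N_j$. Let $D_n$ be the event that the $n$ trials all succeed or all fail.

**A6. (NOISE).** *There is a history $h^*$ with the following property. If $f\succ g$ and $z,z'\in Z$, then $zD_nf\succ z'D_ng$ for all large $n$, where $D_n$ is formed from trials of $[h^*]$ on coordinates that $f$ and $g$ do not use.*

By Sym, the choice of these coordinates is immaterial. The DM need not know the chance of success, and the trials may be informative about every action. She only has to regard very long runs as negligible.

The next axiom is Savage's P4. It is vacuous with two prizes.

**A7. (STK).** *If $z\succ z'$ and $y\succ y'$ are prizes, then $zEz'\succcurlyeq zFz'$ if and only if $yEy'\succcurlyeq yFy'$.*

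Call a strongly exchangeable process *noisy* if, for some history $h^*$, we have $0<P_\theta([h^*])<1$ for $\psi$-almost every $\theta$.

**Theorem 3** (Expected Utility from Symmetry). *The relation $\succcurlyeq$ satisfies WO, MON, DC, Sym, NOISE and STK if and only if there are a non-constant $U:Z\to\mathbb R$ and a noisy strongly exchangeable process $\zeta$ such that*
$$\langle s,f\rangle\succcurlyeq\langle s,g\rangle\iff\int U(f)\,d\zeta\ge\int U(g)\,d\zeta.$$
*The process is unique, and $U$ is unique up to positive affine transformations.*

*Proof.* In Appendix B. ∎

**Remark 1.** PT's Theorem 7 is the case in which the trial is an objective coin. Suppose a non-trivial preference has an SEE representation and satisfies their symmetry axiom. That axiom then says that $P(h)$, the product of the one-step beliefs along $h$, is unchanged when $h$ is reordered.

Treat an even lottery between two safe actions as one more action. The value of $\langle s,f\rangle$ is a term that depends only on $s$, plus a positive multiple of $\sum_hP(h)U(f(h))$, summed over the histories of $s$. Our six axioms follow, with $h^*$ a single toss of the coin. The marginal of $\zeta$ on the original actions is PT's process. Noisiness places no restriction on this marginal.

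## 5 Subjective Expected Experimentation

We now take $Z=X^{\mathbb N}$ and compare plans that use different actions.

Let $\varphi_\sigma(\omega)$ be the consumption stream that the plan $\sigma$ generates at $\omega$. A plan is *finite* if, after some fixed date, it delivers a stream determined by the history up to that date. For such a plan, $\varphi_\sigma$ is a bet.

If $c:\Omega\to X$ depends on finitely many coordinates, let $(c,f)$ be the bet that pays $c(\omega)$ followed by $f(\omega)$.

**A8. (CT).** *The relation $\succcurlyeq$ is complete and transitive on all plans. If $\sigma\succ\tau$, there is $n$ such that the strict preference survives all changes to both plans after period $n$.*

**A9. (ST).** *$f\succcurlyeq g$ if and only if $(c,f)\succcurlyeq(c,g)$.*

**A10. (DEF).** *For finite plans, $\sigma\succcurlyeq\tau$ if and only if $\varphi_\sigma\succcurlyeq\varphi_\tau$.*

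ST is Koopmans' (1960) stationarity, in the state-contingent form of Kochov (2015). DEF concerns deferral. It says that the ranking of two plans is preserved if their data are first collected on a common schedule and their consumption is delivered afterwards. It takes the place of PT's proportionality axiom.

**Theorem 4** (SEE without Lotteries). *The relation $\succcurlyeq$ satisfies the axioms of Theorem 3 together with CT, ST and DEF if and only if it is represented by*
$$W(\sigma)=\int\sum_{t\ge1}\delta^{t-1}u\big(\varphi_\sigma(\omega)_t\big)\,d\zeta(\omega),$$
*where $u:X\to\mathbb R$ is non-constant, $\delta\in(0,1)$, and $\zeta$ is a noisy strongly exchangeable process. Both $\delta$ and $\zeta$ are unique, and $u$ is unique up to positive affine transformations.*

*Proof.* In Appendix B. ∎

This is PT's SEE representation. The belief that $a$ yields $x$ after a non-null history $h$ is $\zeta([h,(a,x)])/\zeta([h])$.

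## 6 Further Discussion

### 6.1 Related Literature

The probabilistic part of PT appeared as Piermont and Teper (2019). Liu, Kuang and Van Roy (2023) give a related characterization of stationary bandits. Barrett and Leifer (2009) and Christandl and Toner (2009) prove de Finetti theorems for symmetric conditional distributions. All these results start from numerical probabilities. Chen and Urgun (2026) give a behavioral foundation for bandit problems with general recursive preferences. They use objective lotteries, and reach expected utility through an additional independence axiom.

The closest earlier work is Epstein and Seo (2011). The idea that symmetry and dynamic consistency together leave no room for ambiguity is theirs. They use real-valued payoffs and a continuous utility, a setting in which overlapping separable events yield additivity in the manner of Gorman (1968). That method needs a continuum of compensating payments. Theorem 1 has two prizes, no continuity and arbitrary null histories, so the means of compensation must be built from the observations.

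In the theory of qualitative probability, Savage (1954) and Wakker (1981) obtain agreeing or almost agreeing measures from the additivity property in Theorem 1(i) together with fineness conditions. Kaplan and Fine (1977) obtain a product measure for comparative probabilities on independent and identically distributed trials. Their independence condition excludes learning. Chew and Sagi (2006) derive probabilities from exchangeable events under Archimedean and comparability assumptions. Theorem 1 assumes none of these conditions.

Several tools in our proofs are borrowed. Lemma 4 is the separation argument of Kraft, Pratt and Seidenberg (1959) and Scott (1964). Lemmas 5 and 6 and property (1) below follow Savage. The extraction of fair events from a biased coin goes back to von Neumann (1951), and the use of a prime number of tosses appears in Dijkstra (1990).

### 6.2 The Role of the Hypotheses

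Let $X=\{1,2,3,4\}\times\{0,1\}$, so that an outcome consists of a color and a payoff. There is one risky action, with support $X$. Under model $c$, its color is always $c$ and its payoffs are fair coin tosses. Let $W_c$ be the expected discounted payoff under model $c$, and rank plans by
$$W_1+W_2+W_3+W_4+2\min\{W_1,W_2\}.$$
A schedule has the same expected payoff in all four models. Events are therefore ranked by
$$V(E)=\sum_cP_c(E)+2\min\{P_1(E),P_2(E)\},$$
where $P_c$ is the law under model $c$.

WO, MON, Sym and FINE hold. DC also holds, because each outcome of the risky action is possible under only one model and $V$ is strictly increasing in each $P_c(E)$.

Let $C_c$ be the event that the first color is $c$. These four events are indifferent, so an almost agreeing probability must give each of them $1/4$. Yet
$$V(C_1\cup C_2)=4>3=V(C_1\cup C_3\cup C_4).$$
No probability almost agrees with this ranking. Thus Theorem 1 needs a mixed history, Theorem 2(ii) needs a restriction on null histories, and NOISE cannot be replaced by FINE in Theorem 3.

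Now break ties using the model in which all eight outcomes are independent and uniform. The four basic axioms still hold and no history is null, so Theorem 2(ii) needs FINE. Moreover, after a mixed history of a single color, a change of color is non-null but less likely than each of arbitrarily many disjoint events. Hence almost agreement cannot be strengthened to representation in Theorem 1.

Theorems 2(ii) and 3 give two sufficient conditions for an ex-ante representation. We do not characterize all the patterns of null histories for which FINE suffices.

## A Lemmas

An event $C$ is *separable* if the ranking of $fCk$ and $gCk$ never depends on $k$. Call a ranking of bets *admissible* if it is a non-trivial monotone weak order, satisfies $f\circ\pi\sim f$ for all $\pi\in\Pi$, and makes every cylinder separable.

**Lemma 1.** *(i) Under WO, MON, DC and Sym, the ranking of bets is admissible. With two prizes, so is $\succcurlyeq_h$ for every non-null $h$, and reordering $h$ does not change $\succcurlyeq_h$.*

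*(ii) Let a ranking be admissible. If $\pi\in\Pi$ moves none of the coordinates on which the event $G$ depends, then $(f\circ\pi)Gf\sim f$.*

*Proof.* (i) DC makes $\{\omega_{a,1}=x\}$ separable, and Sym transfers this to each $\{\omega_{a,k}=x\}$. Suppose $C$ and $C'$ are separable, and two bets agree off $C\cap C'$. Their common part can be changed first off $C$ and then off $C'$, without affecting their ranking. So $C\cap C'$ is separable, and hence so is every cylinder.

For $\succcurlyeq_h$, note that permutations of later coordinates preserve $[h]$, and that a cylinder on later coordinates meets $[h]$ in a cylinder. Reordering $h$ permutes only the coordinates that $h$ reveals.

(ii) First let $G$ be a cylinder, and fix a prize $z$. Then
$$(f\circ\pi)Gz=(fGz)\circ\pi\sim fGz.$$
Separability lets us replace $z$ by $f$. A general $G$ is a finite disjoint union of $\pi$-invariant cylinders, which we treat one at a time. ∎

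We refer to the operation in (ii) as applying $\pi$ *on* $G$. In the remaining lemmas, rankings are admissible.

Take a prime $p$ and trials $N_1,\dots,N_p$ of a cylinder. The *pattern* $w(\omega)\in\{0,1\}^p$ records which trials succeed. Its *weight* is the number of successes. Let $D$ be the event that the pattern is constant.

For $0<k<p$, the prime $p$ divides $\binom pk$. We can therefore partition the non-constant patterns into *cells* $B_1,\dots,B_p$, each containing exactly $\binom pk/p$ patterns of each weight $k$. We identify a set of patterns with the corresponding event.

**Lemma 2.** *Let $G$ be an event that does not depend on the trial coordinates. Suppose that on $G$ we have $f(\omega)=\phi(w(\omega),\omega')$, where $\omega'$ lists the other coordinates. If $\rho$ is a weight-preserving permutation of the patterns, then replacing $\phi(w,\omega')$ by $\phi(\rho w,\omega')$ on $G$ gives a bet indifferent to $f$. In particular, the contents of the cells can be permuted on $G$.*

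*Proof.* Suppose two patterns differ by exchanging entries $i$ and $j$. Exchange trials $i$ and $j$ on the part of $G$ where the other entries agree with these patterns. This interchanges the contents of the two patterns and changes nothing else. By Lemma 1(ii), it preserves indifference.

Such exchanges connect all patterns of a given weight. The corresponding transpositions therefore generate every weight-preserving permutation. ∎

With two prizes, call an event $G$ *null* if $G\sim\emptyset$.

**Lemma 3.** *With two prizes, let $F$ and $G$ be disjoint. Then $F\cup G\sim F$ if $G$ is null, and $F\cup G\succ F$ otherwise.*

*Proof.* For a cylinder $G$, this is separability. In general, split $G$ into cylinders and add them one at a time. Taking $F=\emptyset$ shows that $G$ is null exactly when all these cylinders are null, and the claim follows. ∎

**Lemma 4.** *Let $\Phi$ be a set of real functions on $\Omega\times\{1,\dots,m\}$, each depending on finitely many coordinates. Suppose that no finite sum of members of $\Phi$, with repetitions allowed, is strictly negative everywhere. Then some finitely additive probability $\lambda$ satisfies $\int\phi\,d\lambda\ge0$ for all $\phi\in\Phi$.*

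*Proof.* Give the space of functions of finitely many coordinates the supremum norm. These functions have finite range, so the strictly negative ones form an open convex cone $O$.

The convex cone generated by $\Phi$ misses $O$. Otherwise, we could make the coefficients rational and clear denominators, contrary to the hypothesis. The Hahn–Banach theorem gives a non-zero continuous linear functional that is non-negative on $\Phi$ and non-positive on $O$. It is a positive functional, so its value at the constant $1$ is positive. Normalize it. ∎

**Lemma 5.** *Let $\mu$ and $\mu'$ be probabilities on the sub-events of an event $Y$, with $\mu$ divisible. If $\mu(E)<\mu(F)$ always implies $\mu'(E)\le\mu'(F)$, then $\mu=\mu'$.*

*Proof.* Otherwise there are an event $E$ and positive integers $k,l$ with
$$\mu(E)<\frac{k}{k+l}<\mu'(E).$$
By divisibility, split $E$ into $k$ pieces and $Y\setminus E$ into $l$ pieces so that each piece of $E$ has smaller $\mu$-measure than each piece of $Y\setminus E$. Averaging the resulting inequalities for $\mu'$ gives $\mu'(E)/k\le\mu'(Y\setminus E)/l$, a contradiction. ∎

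**Lemma 6.** *With two prizes, assume FINE. Let $\zeta$ be a probability such that $E\succ F$ implies $\zeta(E)\ge\zeta(F)$. Then $\zeta$ represents the ranking, is divisible and strongly exchangeable, and is the only probability with this property.*

*Proof.* Let $G$ be non-null. FINE gives a partition with $G\setminus C\succ C$ for each member $C$. Hence
$$\zeta(G)\ge\max_C\zeta(C)>0.$$
By Lemma 3, some $G\cap C$ is non-null, so $G$ splits into two non-null events. Repeating with the less probable part, we find non-null subsets of $G$ of arbitrarily small probability.

Applying the displayed inequality to these subsets shows that $\zeta$ is divisible. A null event is strictly worse than each of them, so it has probability zero.

Suppose $E\succ F$. In the partition given by FINE, choose $C$ with $E\cap C$ non-null. Then $\zeta(E)>\zeta(E\setminus C)\ge\zeta(F)$.

Conversely, suppose that $\zeta(E)>\zeta(F)$ but $F\succcurlyeq E$. Choose a non-null $G\subseteq E$ with $\zeta(G)<\zeta(E)-\zeta(F)$. Lemma 3 gives $F\succ E\setminus G$, so $\zeta(F)\ge\zeta(E\setminus G)>\zeta(F)$, a contradiction.

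Thus $\zeta$ represents the ranking. It is therefore $\Pi$-invariant, and Fact 1 applies. Uniqueness follows from Lemma 5. ∎

## B Proofs of the Main Theorems

### B.1 Beliefs without Continuity

**Proof of Theorem 1.**

Reorder $h$ so that it ends with $(a,H),(a,T)$, where $H\neq T$. By Lemma 1(i), we may condition on the earlier entries and assume that $h$ consists of these two pairs. The action $a$ may have other outcomes as well.

Label the first two coordinates of $a$ by $\alpha$ and $\beta$, and set
$$K=\{\omega_\alpha=H,\ \omega_\beta=T\},\qquad K'=\{\omega_\alpha=T,\ \omega_\beta=H\}.$$
For events that do not depend on $\alpha$ or $\beta$, write $E\succcurlyeq^*F$ when $K\cap E\succcurlyeq K\cap F$. Up to renumbering of coordinates, this is $\succcurlyeq_h$.

**[Step 1: The sure-thing principle.]** Let $G$ be disjoint from $E\cup F$. Exchanging $\alpha$ and $\beta$ on $G$ gives
$$K\cap(E\cup G)\sim(K\cap E)\cup(K'\cap G),$$
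and similarly for $F$. Since $K$ is separable, the common part $K'\cap G$ can be removed. This proves (i).

We will use the following consequence. If $E\cap E'=F\cap F'=\emptyset$, then
$$E\succcurlyeq^*F\ \text{ and }\ E'\succcurlyeq^*F'\quad\Longrightarrow\quad E\cup E'\succcurlyeq^*F\cup F', \tag{1}$$
strictly if either premise is strict. Indeed, (i) gives
$$E'\cup(E\setminus F')\succcurlyeq^*E\cup F'\succcurlyeq^*F\cup(F'\setminus E),$$
and $E\cap F'$ can be added to both ends. □

For (ii), it suffices to rule out comparisons
$$E_i\succcurlyeq^*F_i\quad(i=1,\dots,r)\qquad\text{with}\qquad\sum_i1_{F_i}\ge1+\sum_i1_{E_i}. \tag{2}$$
Lemma 4, applied to the functions $1_E-1_F$ with $E\succcurlyeq^*F$, then gives an almost agreeing probability. This probability is equal on indifferent events, so it is strongly exchangeable by Fact 1.

Suppose that (2) holds. Its events depend on a finite set of coordinates, whose values partition $\Omega$ into $L$ cylinders. Call these cylinders *atoms*, and their unions *base events*.

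Choose a prime $p>L+r(L+1)$. Take $p$ unused coordinates of $a$, labeled $1,\dots,p$, and the trials $N_j=\{\omega_j=H\}$. Form $D$ and the cells as in Appendix A, and put $M=\Omega\setminus D$. Write $B(m)$ for a union of $m$ cells. By Lemma 2, the choice of cells is irrelevant in all comparisons below.

**[Step 2: Pricing the comparisons.]** We find integers $d_i\in[-p,p]$ with $\sum_id_i=0$ such that
$$(D\cap E_i)\cup B(m)\ \succcurlyeq^*\ (D\cap F_i)\cup B(m+d_i) \tag{3}$$
whenever $m$ and $m+d_i$ lie in $\{0,\dots,p\}$. Moreover, if $M\succ^*\emptyset$, then for some $i$ all these comparisons are strict.

If $M\sim^*\emptyset$, take every $d_i=0$ and use (i).

Otherwise the cells are non-null, and $B(m)$ is strictly increasing in $m$. For a base event $G$, define
$$\kappa(G)=\max\{m:M\cap G\succcurlyeq^*B(m)\}.$$
For disjoint base events $G$ and $G'$,
$$\kappa(G)+\kappa(G')\le\kappa(G\cup G')\le\kappa(G)+\kappa(G')+1. \tag{4}$$

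For the lower bound, first note that $\kappa(G)+\kappa(G')\le p$. Otherwise $M\cap G'\succ^*B(p-\kappa(G))$, and (1) would make a subset of $M$ strictly better than $M$. We may therefore apply (1) to disjoint unions of $\kappa(G)$ and $\kappa(G')$ cells.

The upper bound is trivial if its right side is at least $p$. Otherwise, apply the strict form of (1) to disjoint unions of $\kappa(G)+1$ and $\kappa(G')+1$ cells.

Let $\nu(G)$ be the sum of $\kappa$ over the atoms in $G$. The function $\nu$ is additive and non-negative. By (4), $\nu\le\kappa\le\nu+L$, and in particular $\nu(\Omega)\ge p-L$. Set
$$k_i=\min\{\kappa(E_i)+1,p\},\qquad l_i=\kappa(F_i).$$
Then (2) gives
$$\sum_i(l_i-k_i)\ge\nu(\Omega)-r(L+1)>0.$$
Also, by (i),
$$(D\cap E_i)\cup B(k_i)\succcurlyeq^*E_i\succcurlyeq^*F_i\succcurlyeq^*(D\cap F_i)\cup B(l_i).$$
Adding or removing common cells gives (3) with $d_i=l_i-k_i$.

Finally, lower some of the positive $d_i$, keeping them non-negative, until the sum is zero. For a lowered $d_i$, comparison (3) holds strictly at $m=0$. By (i), it then holds strictly at every permitted $m$. □

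**[Step 3: Copies of the constant patterns.]** Split $R_0=K\cap D$ into
$$R_0^+=K\cap\{\omega_l=H\text{ for all }l\},\qquad R_0^-=K\cap\{\omega_l\ne H\text{ for all }l\}.$$
Here $l$ ranges over $1,\dots,p$. For $j=1,\dots,r$, define
$$R_j^+=\{\omega_\alpha=H,\ \omega_\beta=H,\ \omega_j=T,\ \omega_l=H\text{ for }l\ne j\},$$
$$R_j^-=\{\omega_\alpha\ne H,\ \omega_\beta=T,\ \omega_j=H,\ \omega_l\ne H\text{ for }l\ne j\},$$
and put $R_j=R_j^+\cup R_j^-$. Exchanging $\beta$ and $j$ carries $R_0^+$ onto $R_j^+$. Exchanging $\alpha$ and $j$ carries $R_0^-$ onto $R_j^-$. The events $R_1,\dots,R_r$ are pairwise disjoint and miss $K\cup K'$.

Call $R_0,\dots,R_r$ *slots*, and call the $2p$ events $K\cap B_i$ and $K'\cap B_i$ *tokens*. A *configuration* is an event
$$\bigcup_{j=0}^r(R_j\cap G_j)\ \cup\ (\text{a union of }n\text{ tokens}),$$
where the $G_j$ are base events and $0\le n\le2p-1$. We claim that its indifference class depends only on $n$ and the function $\gamma=\sum_j1_{G_j}$.

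*The choice of tokens is irrelevant.* Lemma 2 permutes the tokens within $K$, and separately within $K'$. Since $p>r$, some cell $B$ misses all of $R_1^-,\dots,R_r^-$. Exchange $\alpha$ and $\beta$ on $B$. This interchanges the tokens $K\cap B$ and $K'\cap B$. It changes nothing else in the configuration, because points of $R_j^+$ have $\omega_\alpha=\omega_\beta$. These operations generate all permutations of the tokens.

*Slots can be permuted on each atom.* Fix an atom $Q$ and $j\ge1$. Let $B'$ be the cell containing the pattern whose only failure is trial $j$. Since $n<2p$, we may assume that the token $K\cap B'$ is absent.

First exchange $\beta$ and $j$ on
$$Q\cap\{\omega_\alpha=H,\ \omega_l=H\text{ for }l\ne j\}.$$
The only token meeting this event is the absent one. The configuration therefore meets it only inside $R_0^+\cup R_j^+$, and the operation interchanges these two contents on $Q$.

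Next exchange $\alpha$ and $j$ on the disjoint event
$$Q\cap\{\omega_\beta=T,\ \omega_l\ne H\text{ for }l\ne j\}.$$
Points with $\omega_\alpha=\omega_j=H$ are fixed. Points where neither coordinate equals $H$ belong to no slot or token. The remaining points form $Q\cap R_0^-$ and $Q\cap R_j^-$, whose contents are interchanged.

By Lemma 1(ii), we have interchanged slots $0$ and $j$ on $Q$ while preserving indifference. These transpositions generate all permutations of the slots on $Q$, which proves the claim.

Denote the indifference class by $[\gamma,n]$. It is weakly increasing in $\gamma$, as we see by choosing $G_j=\{\gamma>j\}$. □

**[Step 4: A preference cycle.]** Order the indices so that all partial sums of the $d_i$ lie in $[0,2p-1]$. To do so, choose a non-negative term whenever the current sum is below $p$ and such a term remains, and choose a negative term otherwise. If the sum is at least $p$, a negative term remains because the total is zero, and adding it keeps the sum non-negative. If only negative terms remain, the sum decreases to zero.

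Start with no tokens, with slot $0$ empty, and with $E_i$ in slot $i$ for each $i$. Process the indices in the chosen order.

Suppose $n$ tokens are present when we reach index $i$. By Step 3, we may move $E_i$ to slot $0$, and arrange $m$ tokens in $K$ and $n-m$ in $K'$, where
$$m=\begin{cases}\max\{0,n-p\}&\text{if }d_i\ge0,\\ \min\{n,p\}&\text{if }d_i<0.\end{cases}$$
Then $m$, $n-m$ and $m+d_i$ all lie in $[0,p]$. By (3) and the separability of $K$, replacing $E_i$ by $F_i$ and changing the number of tokens in $K$ by $d_i$ makes the bet weakly worse. Now move $F_i$ to slot $i$.

After the last index, no tokens remain. Using (2) for the middle comparison, we obtain
$$\Big[\sum_i1_{E_i},0\Big]\succcurlyeq\Big[\sum_i1_{F_i},0\Big]\succcurlyeq\Big[1+\sum_i1_{E_i},0\Big]\succcurlyeq\Big[\sum_i1_{E_i},0\Big].$$
If $M\succ^*\emptyset$, the first comparison is strict. Otherwise $R_0=K\cap D$ is non-null, because $K$ is. The last comparison is then strict by Lemma 3, since it amounts to emptying slot $0$. In both cases transitivity fails, so (2) is impossible. ∎

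### B.2 Exact Representations

**Proof of Theorem 2.**

The converse is immediate. For (i), the ranking $\succcurlyeq_h$ inherits FINE by restricting partitions to $[h]$. Apply Theorem 1 and Lemma 6. It remains to prove (ii).

Call a non-empty event $Y$ *priced* if it carries a finite divisible measure $\mu$, positive on non-empty events, with the following property: if $E$ and $F$ agree off $Y$ and $\mu(E\cap Y)>\mu(F\cap Y)$, then $E\succ F$.

A *switch* is a cylinder $\{\omega_{a,i}=x,\ \omega_{a,j}=y\}$ with $i\neq j$ and $x\ne y$. Every switch is priced, by (i), symmetry, separability and the absence of null histories.

**[Step 1: Joining priced events.]** Let $Y_1$ and $Y_2$ be priced, with $Y=Y_1\cap Y_2\ne\emptyset$. By Lemma 5, their measures are proportional on $Y$. After rescaling, they define a divisible measure $\mu$ on $Y_1\cup Y_2$. We show that $\mu$ prices this union.

Let $E$ and $F$ agree off the union. Put $R=E\setminus F$ and $R'=F\setminus E$, and suppose $\mu(R)>\mu(R')$. We must show that $E\succ F$. If $R'$ is empty, Lemma 3 applies, so assume it is not.

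First suppose that one of $R,R'$ lies in $Y$. Split the other into its part in $Y_1$ and its remainder in $Y_2$. Split the one in $Y$ in nearly the same proportions, matching an empty part with an empty part. The passage from $E$ to $F$ then consists of at most two exchanges. Each takes place within a priced event and strictly lowers $\mu$. Hence $E\succ F$.

In general, split $R$ and $R'$ into the same large number of nearly equal pieces, and exchange them in turn. This reduces the problem to the case
$$\mu(R')<\mu(R)<\mu(Y)/4.$$
One of the events $Y\setminus(E\cup F)$ and $Y\cap E\cap F$ then has measure greater than $\mu(R)$. Choose $J$ inside that event with $\mu(R')<\mu(J)<\mu(R)$. The previous paragraph gives, respectively,
$$E\succ(E\setminus R)\cup J\succ F\qquad\text{or}\qquad E\succ(E\setminus J)\cup R'\succ F.\quad\square$$

**[Step 2: Removing the constant sequences.]** FINE implies that some action has at least two outcomes. Let $M_n$ be the union of the finitely many switches with $i,j\le n$. For $n\ge6$, any two of these switches both meet a third one, on coordinates that neither uses. By Step 1, $M_n$ is priced by some measure $\mu_n$.

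Since $\mathcal A$ is finite, there are finitely many points of $\Omega$ at which every action has a constant sequence of outcomes. Given $E\succ F$, apply FINE once for each such point. This gives an event $G$ containing all of them, with $E\setminus G\succ F$. For large $n$ we have $\Omega\setminus M_n\subseteq G$. Thus $E\cap M_n\succ F\cap M_n$, and consequently
$$\mu_n(E\cap M_n)\ge\mu_n(F\cap M_n).$$

A single $n$ works for any finite list of strict comparisons $E_i\succ F_i$. So $\sum_i(1_{E_i}-1_{F_i})$ cannot be strictly negative everywhere. Lemmas 4 and 6 complete the proof. ∎

**Proof of Theorem 3.**

For a strongly exchangeable process, writing $t(\theta)=P_\theta([h^*])$, we have
$$\zeta(D_n)=\int\big(t^n+(1-t)^n\big)\,d\psi. \tag{5}$$
This tends to zero exactly when $0<t<1$ almost surely. Since bets take finitely many values, the representation implies NOISE. The other axioms follow directly from it. We now prove sufficiency.

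**[Step 1: Strict comparisons cannot add up to a loss.]** Suppose $f_i\succ g_i$ for $i=1,\dots,r$. Suppose also that, at every $\omega$, the prizes $g_i(\omega)$ can be reordered so that each is weakly better than the corresponding $f_i(\omega)$. We derive a contradiction.

Call the coordinates used by these bets the base coordinates, and fix a prize $z$. By NOISE, there is a prime $p\ge r$ such that $zDf_i\succ zDg_i$ for every $i$, where $D$ is formed from $p$ trials of $[h^*]$ on other coordinates.

For bets $k_1,\dots,k_p$ on the base coordinates, let $(k_1,\dots,k_p)$ pay $k_j$ on the cell $B_j$ and $z$ on $D$. By Lemma 2, its entries can be permuted without changing its rank. The permutation may depend on the values of the base coordinates.

We claim that the ranking of $(f,k_2,\dots,k_p)$ and $(g,k_2,\dots,k_p)$ does not depend on the $k_j$. It suffices to change $k_2$ alone. Among the patterns of weight $l$, where $0<l<p$, the first trial succeeds in a fraction $l/p\ge1/p$ and fails in a fraction $(p-l)/p\ge1/p$. A weight-preserving permutation therefore carries $B_1$ into $N_1$ and $B_2$ into its complement.

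Apply this permutation to all four bets involved, using Lemma 2. The change from $f$ to $g$ now takes place inside $N_1$, and the change of $k_2$ takes place outside it. Separability of $N_1$ proves the claim.

Since $(f_i,\dots,f_i)\succ(g_i,\dots,g_i)$, replacing a single entry $f_i$ by $g_i$ is strictly worse in some context. By the claim, it is strictly worse in every context. Hence
$$(f_1,\dots,f_r,z,\dots,z)\succ(g_1,\dots,g_r,z,\dots,z).$$
But after its entries are permuted separately for each value of the base coordinates, the right side dominates the left. This contradicts MON. □

**[Step 2: The process.]** Consider the bets on two prizes $z\succ z'$. NOISE implies FINE for these bets. Indeed, given $E\succ F$, choose $n$ with $E\setminus D_n\succ F\cup D_n$, and partition $\Omega$ by the pattern of $2n$ trials on unused coordinates. Every pattern has $n$ equal entries, so each member of the partition lies in a copy of $D_n$. Now apply Sym and MON.

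Step 1 and Lemmas 4 and 6 give a unique probability $\zeta$ representing these bets. It is divisible and strongly exchangeable. By STK, it does not depend on the two prizes.

For every non-null event $G$, NOISE gives $\zeta(D_n)<\zeta(G)$ for all large $n$. Thus $\zeta(D_n)\to0$, and $\zeta$ is noisy by (5). □

**[Step 3: The utility.]** Fix a finite set of prizes, not all indifferent. Choose representatives $z_0\prec\dots\prec z_m$ of its indifference classes. Encode a bet on these prizes by
$$\chi_f(\omega,j)=1\{f(\omega)\succcurlyeq z_j\},\qquad j=1,\dots,m.$$
If $\sum_i(\chi_{f_i}-\chi_{g_i})$ is strictly negative everywhere, then at every $\omega$ the sorted prizes $g_i(\omega)$ dominate the sorted prizes $f_i(\omega)$. By Step 1, Lemma 4 therefore applies to the functions $\chi_f-\chi_g$ with $f\succ g$.

Write $\lambda_1,\dots,\lambda_m$ for the components of the resulting probability. Applying Lemma 6 to the bets on $z_j$ and $z_{j-1}$ shows that $\lambda_j=c_j\zeta$ for some $c_j\ge0$.

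Set $U(z)=c_1+\dots+c_j$ when $z\sim z_j$, so that $U(z_0)=0$ and $U(z_m)=1$. With $V(f)=\int U(f)\,d\zeta$, we have
$$f\succ g\quad\Longrightarrow\quad V(f)\ge V(g). \tag{6}$$

Suppose $f\succ g$. By (6), there is a cylinder $Q$ of positive probability, on the coordinates used by $f$ and $g$, on which $U(f)\ge U(g)$. For large $n$, NOISE gives $z_0D_nf\succ z_mD_ng$. Applying (6) to this pair yields
$$V(f)-V(g)\ge\int_{D_n}\big(U(f)+1-U(g)\big)\,d\zeta\ge\zeta(D_n\cap Q)\ge2^{1-n}\zeta(Q)>0.$$

Conversely, suppose that $V(f)>V(g)$ but $g\succcurlyeq f$. By divisibility, there is a cylinder $Q$ with $0<\zeta(Q)<V(f)-V(g)$ on which $f$ is constant and strictly better than $z_0$. Step 2 and separability give $f\succ z_0Qf$. Hence $g\succ z_0Qf$, and (6) gives $V(g)\ge V(f)-\zeta(Q)>V(g)$, a contradiction.

So $V$ represents the bets on this finite set of prizes. The range of $\zeta$ is dense in $[0,1]$, so any representing utility with the same normalization satisfies
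$$U(z)=\sup\{\zeta(E):z\succcurlyeq z_mEz_0\}.$$
This gives uniqueness up to positive affine transformations. After normalization at one fixed pair of prizes, the utilities for the finite sets containing that pair agree, and define $U$ on $Z$. ∎

**Proof of Theorem 4.**

Under the representation, $W(\langle s,f\rangle)$ is a term depending only on $s$, plus $\delta^{|s|}\int W(f(\omega))\,d\zeta$. This gives the axioms of Theorem 3, ST and DEF. Discounting gives CT. For sufficiency, take $U$ and $\zeta$ from Theorem 3.

**[Step 1: Discounting.]** Apply ST with $c$ constant at $x$. Uniqueness of $U$ gives
$$U(x,z)=u(x)+\delta_xU(z)$$
for some $u(x)\in\mathbb R$ and $\delta_x>0$.

Next, let $c$ equal $x$ on an event $G$ and $y$ elsewhere, where $0<\zeta(G)<1$. By ST, the ranking of events is also represented by
$$\delta_x\zeta(E\cap G)+\delta_y\zeta(E\setminus G).$$
Uniqueness of the representing probability forces $\delta_x=\delta_y$. Call the common value $\delta$.

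By CT and compactness of $X^{\mathbb N}$, there are a best stream $z^+$ and a worst stream $z^-$. Thus $U$ is bounded. A common prefix of length $n$ multiplies utility differences by $\delta^n$, so $\delta\le1$.

If $\delta=1$, boundedness forces $u\equiv0$. Every initial segment of $z^+$ followed by $z^-$ would then be indifferent to $z^-$, contrary to CT. Therefore $\delta<1$, and iteration gives $U(z)=\sum_t\delta^{t-1}u(z_t)$. □

**[Step 2: All plans.]** By DEF, $W$ represents the ranking of finite plans. Let $\sigma_n^\pm$ follow $\sigma$ for $n$ periods and then deliver $z^\pm$. Then
$$W(\sigma_n^-)\le W(\sigma)\le W(\sigma_n^+),$$
and both bounds converge to $W(\sigma)$.

If $\sigma\succ\tau$, then CT gives $\sigma_n^-\succ\tau_n^+$ for large $n$, so $W(\sigma)>W(\tau)$. By completeness, it follows that a plan with weakly higher $W$ is weakly preferred.

If $W(\sigma)>W(\tau)$, then for large $n$ we therefore have
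$$\sigma\succcurlyeq\sigma_n^-\succ\tau_n^+\succcurlyeq\tau.$$
Thus $W$ represents $\succcurlyeq$. The uniqueness claims follow from Theorem 3 and the identity $U(x,z)=u(x)+\delta U(z)$. ∎
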